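\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{A\arabic{Assumption}}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\normalfont(\roman*)}, wide=0pt}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Stochastic gradient descent with linear-equality constraints:\\ only the even moments survive projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projected stochastic gradient descent (PSGD) exploits a linear-equality constraint on the true parameter by projecting every iterate of stochastic gradient descent (SGD). In homoscedastic linear regression with a vanishing learning rate, this is known to reduce the asymptotic covariance of the averaged estimate. This paper asks what the projection does to the tails of the error when the learning rate is constant. We prove that a bounded $q$-th moment passes from SGD to PSGD, for every design and every true constraint, if and only if $q$ is an even integer. For any other $q$, no fixed reduction of the learning rate repairs the failure. Thus a correct constraint can lower the tail index, but cannot move it across an even integer. We find the exact worst case for $q\leq 7$ and on every interval $[2m,2m+1]$. In particular, SGD may have a tail index arbitrarily close to two while PSGD diverges exponentially with probability one. The proofs relate the problem to the Hardy--Littlewood majorant property.
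\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic gradient descent (SGD) is a standard way to fit a model to a stream of observations, and averaging its iterates gives an asymptotically normal estimate \cite{PJ}. The true parameter is often known to satisfy some linear equations. One then projects each iterate onto the feasible set, which gives projected SGD (PSGD). We write ASGD and APSGD for the averaged versions of the two algorithms. Since the truth is feasible, no projection step can increase the error, and it is natural to expect the projected algorithm to be the safer one.

Two lines of research bear on this expectation. The first concerns limiting distributions under a vanishing learning rate. Liu, Yuan and Shang \cite{LYS} derived the normal limit of APSGD under linear-equality constraints and compared it with that of ASGD. They proved that a true constraint never increases the asymptotic covariance if the gradient covariance is proportional to the Hessian, as it is in homoscedastic linear regression. Normal limits under more general constraints are studied in \cite{DR,DDJ}.

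The second line concerns a constant learning rate, which is a common choice for least squares \cite{BM}. The iterates then follow a random affine recursion of Kesten type \cite{Kesten,GL}, and their limiting law can have polynomial tails even when the data have light tails \cite{GSZ,HM,DM}. The tail index determines whether the error has a bounded variance, and whether the average has a normal or a stable limit. The available results suggest that constraints help here too. For isotropic Gaussian designs the tail index decreases with the dimension \cite[Theorem 4]{GSZ}, so restricting SGD to a subspace raises it. Li, Lou, Richter and Wu \cite{LLRW} showed that their sufficient conditions for geometric moment contraction of SGD also cover its projected version. Neither result compares the actual tail indices of SGD and PSGD for a general design, and we know of no earlier work that does. A correct constraint has been shown to increase the risk of least squares over some convex sets \cite{AlG}, but that phenomenon does not occur for nested subspaces.

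This paper makes the comparison of \cite{LYS} at the level of tails. We work with homoscedastic linear regression, where their covariance comparison always favors the constraint. There are three main results.
\begin{enumerate}
\item If $q$ is an even integer and the error of SGD has a bounded $q$-th moment, then so does the error of PSGD. The same holds for every $q\geq1$ when the constraint leaves one free parameter.
\item No other exponent has this property in general. For every non-even $q>1$ it fails with three covariates and one constraint, which is the smallest possible size. In higher dimensions it fails for every non-even $q>0$, even if PSGD uses an arbitrarily small fixed fraction of the learning rate of SGD.
\item Among all models in which the tail index of SGD exceeds $q$, the infimum of the tail index of PSGD equals $2\lfloor q/2\rfloor$ if $q\leq7$ or if $\lfloor q\rfloor$ is even. Below two, the loss can take the form of almost sure exponential divergence. For the remaining $q$ we give explicit bounds, which do not match.
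\end{enumerate}

The special role of even integers is familiar from the majorant problem of Hardy and Littlewood \cite{HL}. If $|\hat f|\leq\hat F$, then $\|f\|_q\leq\|F\|_q$ for even $q$. The inequality fails for all other $q$ \cite{Boas}, even with a constant \cite{Bachelis}, and Bonami and R\'ev\'esz \cite{BR} raised a closely related question about how much integrability can be lost. Our counterexamples borrow two devices from this literature, namely perturbation by one high frequency and amplification by products (see also \cite{MS}). The positive result rests on the known Kronecker formula for even moments of matrix products \cite{Zhou}. The norm in that formula also appears in Pisier's work on operator spaces \cite{Pisier}.

Section \ref{sec:model} introduces the model and the tail index. Section \ref{sec:positive} gives the moments that projection preserves, and Section \ref{sec:negative} gives those that it can destroy. The proofs are in the appendix.

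\section{Problem formulation}\label{sec:model}

Let $(X_t,Y_t)$, $t\geq1$, be independent copies of a pair $(X,Y)\in\R^p\times\R$ satisfying
\begin{equation}\label{eq:model}
Y=X^\top\theta^*+\epsilon,\qquad B\theta^*=b,
\end{equation}
where $B$ and $b$ are known. We call the law of $X$ the design. Let $P$ be the orthogonal projection matrix onto $\mathrm{Ker}(B)$, let $d=\mathrm{rank}(P)$, and let $\Pi$ be the Euclidean projection onto $\{\theta:B\theta=b\}$. For the squared loss and a constant learning rate $\gamma>0$, the PSGD iterates and their average are
\begin{equation}\label{eq:psgd}
\theta_{t,P}=\Pi\big(\theta_{t-1,P}+\gamma(Y_t-X_t^\top\theta_{t-1,P})X_t\big),\qquad \overline\theta_{T,P}=\frac1T\sum_{t=1}^T\theta_{t,P}.
\end{equation}
As in \cite{LYS}, the choice $P=I$ gives SGD and ASGD. Both runs start from a nonrandom $\theta_0$ with $B\theta_0=b$. The error $\Delta_t=\theta_{t,P}-\theta^*$ lies in the range of $P$ and satisfies
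\begin{equation}\label{eq:recursion}
\Delta_t=M_{t,P}\Delta_{t-1}+\gamma\epsilon_tPX_t,\qquad M_{t,P}=P(I-\gamma X_tX_t^\top)P.
\end{equation}
Put $\Phi_{t,P}=M_{t,P}\cdots M_{1,P}$. For $q>0$, define the moment growth rate and the tail index by
\begin{equation}\label{eq:index}
k_P(q,\gamma)=\lim_{t\to\infty}\big(\E\|\Phi_{t,P}\|^q\big)^{1/t},\qquad
\alpha_P(\gamma)=\sup\Big\{q>0:\ \sup_t\E\|\theta_{t,P}-\theta^*\|^q<\infty\Big\},
\end{equation}
where $\sup\emptyset=0$. By submultiplicativity, the limit exists and equals the infimum over $t$. Under further regularity conditions, $\alpha_P(\gamma)$ is the exponent of the Pareto tail of the stationary law \cite{GL,DM}. We use only the definition through moments. Our aim is to compare $\alpha_P(\gamma)$ with $\alpha_I(\gamma)$, and two classes of designs will serve as illustrations.

\begin{Example}[Spherical design]\label{ex:sphere}
The law of $X$ is invariant under orthogonal transformations. This includes the isotropic Gaussian model of \cite{GSZ}.
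\end{Example}

\begin{Example}[One-way layout]\label{ex:layout}
Let $X=\sqrt\xi\,e_i$, where $i$ is uniform on $\{1,\ldots,p\}$ and $\xi>0$ is bounded and independent of $i$. Each observation involves one coordinate of $\theta^*$. The matrices $M_{t,I}$ are diagonal with identically distributed diagonal entries, so
\begin{equation}\label{eq:layout}
k_I(q,\gamma)=1-\frac1p+\frac1p\E|1-\gamma\xi|^q.
\end{equation}
\end{Example}

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, $A^-$ is the Moore--Penrose inverse of $A$, and $e_1,\ldots,e_p$ is the standard basis. For a real random variable $\zeta$ we write $\|\zeta\|_q=(\E|\zeta|^q)^{1/q}$. A prime on a random element denotes an independent copy. We write $M_P$ for a generic copy of $M_{t,P}$.

\section{Moments preserved by projection}\label{sec:positive}

The following conditions are in force in the rest of the paper.

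\begin{Assumption}\label{as:main}
\leavevmode
\begin{enumerate}
\item All moments of $\|X\|$ are finite, and $G=\E(XX^\top)$ is positive definite.
\item The noise $\epsilon$ is independent of $X$ and has the law $N(0,\sigma^2)$ for some $\sigma>0$.
\item The constraint $B\theta^*=b$ holds, and $d\geq1$.
\end{enumerate}
\end{Assumption}

\begin{Remark}
Under Assumption \ref{as:main}, the gradient covariance at $\theta^*$ is $\sigma^2G$. With a vanishing learning rate, the asymptotic covariances of APSGD and ASGD are therefore $\sigma^2(PGP)^-\preceq\sigma^2G^{-1}$ by \cite[Lemma 1]{LYS}. All our counterexamples satisfy Assumption \ref{as:main} and have bounded designs, so they owe nothing to misspecification or heavy-tailed data. They do need a learning rate that does not vanish. For a bounded design and a vanishing rate, the matrices in \eqref{eq:recursion} are eventually contractions.
\end{Remark}

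The first lemma is of a standard type. It shows that $k_P$ governs both the iterates and their average.

\begin{lemma}\label{lem:moments}
Under Assumption \ref{as:main}, the following statements hold for every $q>0$ and $\gamma>0$.
\begin{enumerate}
\item The conditions $k_P(q,\gamma)<1$, $q<\alpha_P(\gamma)$ and $\sup_t\E\|\theta_{t,P}-\theta^*\|^q<\infty$ are equivalent.
\item If $q>1$ and $k_P(q,\gamma)<1$, then $(\E\|\overline\theta_{T,P}-\theta^*\|^q)^{1/q}=O(T^{1/\min(q,2)-1})$.
\item If $k_P(q,\gamma)>1$, then $\alpha_P(\gamma)<q$ and $\limsup_{T\to\infty}(\E\|\overline\theta_{T,P}-\theta^*\|^q)^{1/T}>1$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:positive}
Suppose that Assumption \ref{as:main} holds, together with one of the following conditions:
\begin{enumerate}
\item $q$ is a positive even integer;
\item $q\geq1$ and $d=1$;
\item $q\geq1$ and $\E[(I-P)X\mid PX]=0$.
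\end{enumerate}
Then $k_P(q,\gamma)\leq k_I(q,\gamma)$ for all $\gamma>0$. In particular, $\alpha_I(\gamma)>q$ implies $\alpha_P(\gamma)>q$.
\end{theorem}

Taking $q=2$ shows that a learning rate which keeps the variance of SGD bounded does the same for PSGD under every true linear constraint. APSGD is then root-$T$ consistent by Lemma \ref{lem:moments}. The proofs of the inequality under (i) and (ii) use only that the matrices $M_{t,I}$ are i.i.d.\ and symmetric, so they also cover mini-batches and ridge penalties. We now return to the two examples.

\medskip
\noindent\textbf{Example \ref{ex:sphere}} (Continued). The reflection $2P-I$ preserves the law of $X$, so condition (iii) holds for every $P$. Hence $\alpha_P(\gamma)\geq\alpha_I(\gamma)$ whenever $\alpha_I(\gamma)>1$. This agrees with the monotonicity in the dimension found in \cite{GSZ}.

\medskip
\noindent\textbf{Example \ref{ex:layout}} (Continued). Take $p=2$, $\gamma=1$ and the constraint $\theta_1^*=\theta_2^*$, and let $\xi$ be uniform on $\{1,9\}$. By \eqref{eq:layout}, $k_I(q,1)=1/2+8^q/4$, so $\alpha_I(1)=1/3$. On the range of $P$, the matrix $M_P$ is multiplication by $1-\xi/2$. Therefore
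\[
k_P(q,1)=\tfrac12\{(1/2)^q+(7/2)^q\}\geq(7/4)^{q/2}>1\quad\text{for all }q>0,
\]
and $\alpha_P(1)=0$. Thus the restriction $q\geq1$ cannot simply be removed from (ii) or (iii).

\section{Moments lost by projection}\label{sec:negative}

The last example relies on the failure of the triangle inequality in $L^q$ for $q<1$. One might therefore hope that Theorem \ref{thm:positive} holds for all $q\geq1$ without further conditions. This is false as soon as two parameters are left free.

\begin{theorem}\label{thm:three}
Suppose that $q>1$ is not an even integer. There is a model satisfying Assumption \ref{as:main}, with $p=3$, a bounded design and the single constraint $\theta_3^*=0$, such that
\[
k_I(q,1)<1<k_P(q,1),\qquad\text{and hence}\qquad\alpha_P(1)<q<\alpha_I(1).
\]
\end{theorem}

In other words, deleting one covariate whose coefficient is zero can make the tails heavier. By Theorem \ref{thm:positive}(ii), there is no such example with $p\leq2$.

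The mechanism is as follows. Suppose that most covariate vectors are small, and that a few are large copies $U_1,U_2,\ldots$ of a random vector $U$. The large observations multiply the error by roughly $U_1^\top U_2,\ U_2^\top U_3,\ldots$ in SGD, and by $U_1^\top PU_2,\ U_2^\top PU_3,\ldots$ in PSGD. The kernel $u^\top v$ dominates $u^\top Pv$ in the positive semidefinite order. For translation-invariant kernels on a group, this is domination of Fourier coefficients, as in the majorant problem. The component that projection deletes can thus carry a cancellation which is needed at the next large observation. Lemma \ref{lem:design} makes this argument rigorous.

We next ask how large the loss can be. When the tail index of SGD is below two, no stability need remain.

\begin{theorem}\label{thm:diverge}
Let $\alpha\in(1,2)$ and $\eta\in(0,1]$. There are a one-way layout, in which $\xi$ takes two values, and a constraint satisfying Assumption \ref{as:main} such that, for every $\gamma\in[\eta,1]$, we have $\alpha_I(\gamma)\geq\alpha$ and
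\[
\liminf_{t\to\infty}\frac1t\log\|\theta_{t,P}-\theta^*\|>0,\qquad
\limsup_{T\to\infty}\frac1T\log\|\overline\theta_{T,P}-\theta^*\|>0\qquad\text{almost surely}.
\]
\end{theorem}

In this model $G$ is a multiple of the identity and ASGD is consistent by Lemma \ref{lem:moments}, yet APSGD is almost surely unbounded. To treat the higher moments, let $m=\lfloor q/2\rfloor$ and define
\begin{equation}\label{eq:r0}
r_0(q)=\begin{cases}
2m,&\text{if } q\leq2m+1\text{ or }q<6,\\[2pt]
\dfrac{2mq}{4m+2-q},&\text{otherwise}.
\end{cases}
\end{equation}
If $q$ is not an even integer, then $2m\leq r_0(q)<q$.

\begin{theorem}\label{thm:drop}
Suppose that $q>2$ is not an even integer, $r_0(q)<r\leq q$ and $\eta\in(0,1]$. There is a model satisfying Assumption \ref{as:main}, with a finitely supported design, such that
\[
k_I(q,\gamma)<1<k_P(r,\gamma)\quad\text{for every }\gamma\in[\eta,1].
\]
For these learning rates, $\sqrt T(\overline\theta_{T,I}-\theta^*)$ is bounded in $L^q$, whereas $\E\|\overline\theta_{T,P}-\theta^*\|^r$ grows exponentially along a subsequence.
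\end{theorem}

For instance, a true constraint can lower the tail index from above $3.99$ to below $2.01$, although it can never lower it from $4.01$ to $4$. The dimension in Theorems \ref{thm:diverge} and \ref{thm:drop} depends on the exponents and on $\eta$.

To summarize these results, let $\underline\alpha(q)$ be the infimum of $\alpha_P(\gamma)$ over all dimensions, all models satisfying Assumption \ref{as:main} and all learning rates for which $\alpha_I(\gamma)>q$.

\begin{corollary}\label{cor:main}
For $q>0$, the following statements are equivalent.
\begin{enumerate}
\item The number $q$ is an even integer.
\item For every model and every $\gamma$, if the error of SGD with learning rate $\gamma$ is bounded in $L^q$, then so is the error of PSGD with learning rate $\gamma$.
\item There is $\eta\in(0,1]$ such that, for every model and every $\gamma$, if the error of SGD with learning rate $\gamma$ is bounded in $L^q$, then so is the error of PSGD with learning rate $\eta\gamma$.
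\end{enumerate}
Moreover, $2\lfloor q/2\rfloor\leq\underline\alpha(q)\leq r_0(q)$ for all $q>0$. In particular, $\underline\alpha(q)=2\lfloor q/2\rfloor$ if $q\leq7$ or if $q\in[2m,2m+1]$ for an integer $m$.
\end{corollary}

The equivalence covers every $q>0$. We have not determined $\underline\alpha(q)$ for $2m+1<q<2m+2$ with $m\geq3$.

\begin{Remark}
The loss comes from feeding the projected value back into the recursion. The estimate $\Pi(\overline\theta_{T,I})$ is feasible and is never farther from $\theta^*$ than ASGD, so it keeps every moment of ASGD. Note also that the specification test of \cite{LYS} gives no warning of the instability, although it is written in terms of $\overline\theta_{T,P}-\overline\theta_{T,I}$. The weight in that quadratic form annihilates the range of $P$, and $(I-P)\overline\theta_{T,P}=(I-P)\theta_0$. The statistic therefore does not depend on the projected run.
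\end{Remark}

\section*{Appendix}
Section \ref{app:prelim} states three classical inequalities and a lemma that converts a pair of kernels into a regression design. Sections \ref{app:moments}--\ref{app:cor} prove the results of the main text in order.

\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section{Preliminary lemmas}\label{app:prelim}

\begin{lemma}\label{lem:kashin}
There is an absolute constant $c>0$ with the following property. For every $d\geq1$ there is an orthogonal matrix $O\in\R^{d\times d}$ such that
\[
\sum_{i=1}^d\big(|z_i|+|(Oz)_i|\big)\geq c\sqrt d\,\|z\|\quad\text{for all }z\in\R^d.
\]
\end{lemma}
\begin{proof}
This is Kashin's theorem \cite{Kashin}; see \cite[Lecture 4]{Ball} for this form.
\end{proof}

\begin{lemma}\label{lem:classical}
For $s\geq1$ there is a constant $C_s$ such that the following statements hold.
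\begin{enumerate}
\item If $\zeta$ is a sum of $N$ independent uniform signs, then $N^s\leq\E|\zeta|^{2s}\leq C_sN^s$.
\item If $\zeta_1,\ldots,\zeta_N$ are independent and nonnegative, then $\E(\sum_i\zeta_i)^s\leq C_s\{(\sum_i\E\zeta_i)^s+\sum_i\E\zeta_i^s\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
These are the inequalities of Khintchine and Rosenthal \cite{Rosenthal}.
\end{proof}

The Lyapunov functions in the next proof are modeled on the eigenfunctions of the transfer operators in \cite{GL}.

\begin{lemma}\label{lem:design}
Let $q,r>1$ and $\eta\in(0,1]$. Let $U\in\R^p$ be a bounded random vector, $P$ an orthogonal projection matrix, and $w$ a measurable function that is bounded above and below by positive constants. Suppose that, for some constants $a>0$ and $\tilde a>1/\eta$,
\begin{equation}\label{eq:kernels}
\E\big[w(U')|U^\top U'|^q\,\big|\,U\big]\leq a^qw(U),\qquad
\E\big[|U^\top PU'|^r\,\big|\,U\big]\geq\tilde a^r\qquad\text{almost surely},
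\end{equation}
and
\begin{equation}\label{eq:gap}
\frac{(1+a)^q-1}{q}<\frac{(\eta\tilde a-1)^r-1}{r}.
\end{equation}
Then there is a bounded design with $G$ positive definite such that $k_I(q,\gamma)<1<k_P(r,\gamma)$ for all $\gamma\in[\eta,1]$. The design is finitely supported if $U$ is.
\end{lemma}

\begin{proof}
By \eqref{eq:gap}, we can choose $a_1>a$ and $c>0$ such that
\[
(1+a_1)^q-1<qc,\qquad rc<(\eta\tilde a-1)^r-1.
\]
Let $V$ be uniform on $\{\sqrt p\,e_1,\ldots,\sqrt p\,e_p\}$, so that $\E(VV^\top)=I$. For a small $\delta>0$ with $c\delta<1$, let
\[
X=U\ \text{ with probability }\delta,\qquad X=\sqrt{c\delta}\,V\ \text{ with probability }1-\delta.
\]
Then $G\succeq(1-\delta)c\delta I$. We treat the two algorithms separately.

\medskip
\noindent Step 1: We show that $k_I(q,\gamma)<1$. Choose $\tau>0$ so small that $\tau\|U\|^q\leq(a_1^q-a^q)w(U)$ almost surely, and put
\[
\phi(x)=\E\big[w(U)|U^\top x|^q\big]+\tau\|x\|^q.
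\]
Then $\phi^{1/q}$ is a norm, and $\phi$ is convex and continuously differentiable. By \eqref{eq:kernels}, we have $\phi(U)\leq a_1^qw(U)$ almost surely. Hence $\E\phi(UU^\top x)=\E[|U^\top x|^q\phi(U)]\leq a_1^q\phi(x)$, and Minkowski's inequality gives
\[
\E\phi(x-UU^\top x)\leq(1+a_1)^q\phi(x).
\]
For the small observations, a first-order expansion and Euler's identity $x^\top\nabla\phi(x)=q\phi(x)$ give
\[
\E\phi(x-c\delta VV^\top x)=\{1-qc\delta+o(\delta)\}\phi(x)\quad\text{as }\delta\to0.
\]
The remainder is uniform on the unit sphere, because $\nabla\phi$ is uniformly continuous on compact sets and $\phi$ is bounded away from zero on the sphere. By homogeneity, it is uniform over all $x\neq0$. Combining the last two displays, we obtain
\[
\E\phi(x-XX^\top x)\leq\big[1+\delta\{(1+a_1)^q-1-qc\}+o(\delta)\big]\phi(x).
\]
Fix $\delta$ so small that the bracket is at most some $\rho<1$. For $\gamma\in(0,1]$, convexity yields $\E\phi(M_Ix)\leq(1-\gamma+\gamma\rho)\phi(x)$. We iterate this bound and use $\|A\|^q\leq C\sum_i\phi(Ae_i)$, which holds for all matrices $A$ with a fixed constant $C$. It follows that $k_I(q,\gamma)\leq1-\gamma+\gamma\rho<1$.

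\medskip
\noindent Step 2: We show that $k_P(r,\gamma)>1$. Put $\psi(x)=\E|U^\top x|^r$, so that $\psi^{1/r}$ is a seminorm. By \eqref{eq:kernels}, $\psi(PU)\geq\tilde a^r$ almost surely. In particular, $\psi$ is not identically zero on the range of $P$, and $\E\psi(PUU^\top x)\geq\tilde a^r\psi(x)$. For $x=Px$ and $\gamma\in[\eta,1]$, Minkowski's and Jensen's inequalities give, respectively,
\[
\E\psi(x-\gamma PUU^\top x)\geq(\eta\tilde a-1)^r\psi(x),\qquad
\E\psi(x-\gamma c\delta PVV^\top x)\geq(1-c\delta)^r\psi(x).
\]
Since $(1-\delta)(1-c\delta)^r\geq1-\delta-rc\delta$, we conclude that
\[
\E\psi(M_Px)\geq\tilde\rho\,\psi(x),\qquad\tilde\rho=1+\delta\{(\eta\tilde a-1)^r-1-rc\}>1.
\]
Take $x=Px$ with $\psi(x)>0$. Then $\tilde\rho^{\,t}\psi(x)\leq\E\psi(\Phi_{t,P}x)\leq C\,\E\|\Phi_{t,P}\|^r$, so $k_P(r,\gamma)\geq\tilde\rho$.
\end{proof}

Whenever we apply Lemma \ref{lem:design}, we complete the design to a model satisfying Assumption \ref{as:main} by taking $B=I-P$, $b=0$, any $\theta^*$ in the range of $P$, and independent normal noise. Replacing $U$ by $\sqrt R\,U$, and rescaling the argument of $w$, multiplies both constants $a$ and $\tilde a$ in \eqref{eq:kernels} by $R$.

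\section{Proof of Lemma \ref{lem:moments}}\label{app:moments}

We omit $P$ and $\gamma$ from the notation. By H\"older's inequality, $(\E\|\Phi_t\|^q)^{1/t}$ is convex in $q$ and $(\E\|\Phi_t\|^q)^{1/q}$ is nondecreasing in $q$. So $k(q)$ is finite and convex, hence continuous on $(0,\infty)$, and $k(q)^{1/q}$ is nondecreasing. Iterating \eqref{eq:recursion} gives
\begin{equation}\label{eq:expansion}
\Delta_t=\Phi_t\Delta_0+\gamma\sum_{s=1}^t\epsilon_sM_t\cdots M_{s+1}PX_s.
\end{equation}
If $k(q)<1$, then $\E\|\Phi_t\|^q$ decays geometrically. By independence and Minkowski's inequality, or the subadditivity of $x\mapsto x^q$ when $q<1$, we get $\sup_t\E\|\Delta_t\|^q<\infty$.

For the converse, let $c$ denote positive constants that do not depend on $t$. A normal vector in $\R^p$ with covariance $\Sigma$ and any mean has $q$-th absolute moment at least $c(\operatorname{tr}\Sigma)^{q/2}$, because its component along a leading eigenvector has density at most $(2\pi\|\Sigma\|)^{-1/2}$. Given the covariates, \eqref{eq:expansion} is a normal vector. After reversing the order of $X_1,\ldots,X_t$, we obtain
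\begin{equation}\label{eq:lower}
\E\|\Delta_t\|^q\geq c\,\E\Big(\sum_{s=1}^tW_s^2\Big)^{q/2},\qquad W_s=\|M_1\cdots M_{s-1}PX_s\|.
\end{equation}
If $v$ is a leading right singular vector of a matrix $A$, then $\|AX\|\geq\|A\|\,|v^\top X|$. Moreover, $\inf_{\|v\|=1}\E|v^\top X|^q>0$ because $G$ is positive definite. Hence, for $t\geq2$,
\begin{equation}\label{eq:W}
\E W_t^q\geq c\,\E\|\Phi_{t-1}\|^q\geq c\,k(q)^{t-1}.
\end{equation}
If $\E\|\Delta_t\|^q$ is bounded, then $(\sum_{s\geq1}W_s^2)^{q/2}$ is integrable by \eqref{eq:lower}. Dominated convergence gives $\E W_t^q\to0$, and so $k(q)<1$ by \eqref{eq:W}. The set $\{q>0:k(q)<1\}$ is open, and with each of its points it contains all smaller positive numbers. It therefore equals $(0,\alpha_P(\gamma))$, which proves (i).

For (ii), put $\zeta_t=P(G-X_tX_t^\top)\Delta_{t-1}+\epsilon_tPX_t$. These are martingale differences, and they are bounded in $L^q$ by (i). From \eqref{eq:recursion}, $\gamma PGP\Delta_{t-1}=\Delta_{t-1}-\Delta_t+\gamma\zeta_t$. Since $PGP$ is invertible on the range of $P$, summation gives
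\[
T(\overline\theta_{T,P}-\theta^*)=(PGP)^-\Big\{\frac{\Delta_1-\Delta_{T+1}}{\gamma}+\sum_{t=2}^{T+1}\zeta_t\Big\}.
\]
By Burkholder's inequality, the right side is $O(T^{1/\min(q,2)})$ in $L^q$.

For (iii), the continuity of $k$ gives $\alpha_P(\gamma)<q$. By \eqref{eq:lower} and \eqref{eq:W}, $\E\|\Delta_T\|^q\geq c\,k(q)^{T-1}$. The claim about the average now follows from the identity
\begin{equation}\label{eq:difference}
\Delta_T=T(\overline\theta_{T,P}-\theta^*)-(T-1)(\overline\theta_{T-1,P}-\theta^*).
\end{equation}
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:positive}}

Suppose first that $q$ is even. Let $\mathcal M_P=\E(M_P^{\otimes q})$ be the expected $q$-th Kronecker power of $M_P$. It is symmetric, and $\E(\Phi_{t,P}^{\otimes q})=\mathcal M_P^t$ by independence. Hence
\[
\|\mathcal M_P\|^t=\|\mathcal M_P^t\|\leq\E\|\Phi_{t,P}\|^q.
\]
Because $q$ is even, we also have
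\[
\E\|\Phi_{t,P}\|^q\leq p^q\sum_{i,j}\E(e_i^\top\Phi_{t,P}e_j)^q=p^q\sum_{i,j}(e_i^{\otimes q})^\top\mathcal M_P^t\,e_j^{\otimes q}\leq p^{q+2}\|\mathcal M_P\|^t.
\]
Thus $k_P(q,\gamma)=\|\mathcal M_P\|$, and likewise $k_I(q,\gamma)=\|\mathcal M_I\|$. Since $\mathcal M_P=P^{\otimes q}\mathcal M_IP^{\otimes q}$ and $\|P^{\otimes q}\|=1$, the inequality follows.

Under (ii), write $P=vv^\top$ and $\mu_t=v^\top M_{t,I}v$. Then $k_P(q,\gamma)=\|\mu_1\|_q^q$, which we may assume to be positive. Let $g_t=\sgn(\mu_t)|\mu_t|^{q-1}/\|\mu_1\|_q^{q-1}$. This variable has norm at most one in the dual of $L^q$, and $\E(g_t\mu_t)=\|\mu_1\|_q$. The matrix $A=\E(g_1M_{1,I})$ is symmetric and satisfies $v^\top Av=\|\mu_1\|_q$. By independence and H\"older's inequality,
\[
\|\mu_1\|_q^t\leq\|A\|^t=\|A^t\|=\|\E(g_1\cdots g_t\Phi_{t,I})\|\leq(\E\|\Phi_{t,I}\|^q)^{1/q}.
\]
Raising both sides to the power $q/t$ gives the inequality.

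Under (iii), the matrix $A_t=\E(M_{t,I}\mid PX_t)$ satisfies $(I-P)A_tP=0$ and $PA_tP=M_{t,P}$. Therefore
\[
\E(\Phi_{t,I}\mid PX_1,\ldots,PX_t)P=A_t\cdots A_1P=\Phi_{t,P},
\]
and Jensen's inequality gives $\E\|\Phi_{t,P}\|^q\leq\E\|\Phi_{t,I}\|^q$.

In all three cases, the statement about tail indices follows from Lemma \ref{lem:moments}(i). \qed

\section{Proof of Theorem \ref{thm:three}}

Let $m=\lfloor q/2\rfloor$ and $n=2m+3$, and let $\varphi$ be uniform on $[0,2\pi)$. Define
\[
\kappa=\E|\cos\varphi|^q,\qquad c_1=\E\big[|\cos\varphi|^{q-1}\sgn(\cos\varphi)\cos n\varphi\big],\qquad c_2=\E\big[|\cos\varphi|^q\cos2n\varphi\big].
\]
Clearly $c_2<\kappa$. Since $n$ is odd, Cauchy's cosine integral \cite[Section 3.631]{GR} gives
\[
c_1=\frac2\pi\int_0^{\pi/2}(\cos t)^{q-1}\cos nt\,dt=\frac{2^{1-q}\,\Gamma(q)}{\Gamma(q/2+m+2)\,\Gamma(q/2-m-1)}.
\]
As $q$ is not even, $q/2-m-1$ lies in $(-1,0)$, where $\Gamma$ is negative. Hence $c_1<0$.

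For a small $\beta>0$, let $P=\mathrm{Diag}(1,1,0)$ and
\[
U=(\cos\varphi,\ \sin\varphi,\ \sqrt\beta\cos n\varphi)^\top,\qquad w(U)=1+\beta\lambda\cos2n\varphi,\qquad\lambda=\frac{qc_1}{2(\kappa-c_2)}.
\]
Then $U^\top PU'=\cos(\varphi-\varphi')$, so $\E[|U^\top PU'|^q\mid U]=\kappa$. On the other hand,
\[
U^\top U'=\cos(\varphi-\varphi')+\beta\cos n\varphi\cos n\varphi'.
\]
The function $|\cdot|^q$ is continuously differentiable. Therefore, uniformly in $\varphi$ as $\beta\to0$,
\begin{align*}
\E\big[w(U')|U^\top U'|^q\,\big|\,U\big]&=\kappa+\beta\big(qc_1\cos^2n\varphi+\lambda c_2\cos2n\varphi\big)+o(\beta)\\
&=\kappa\,w(U)+\beta qc_1/2+o(\beta),
\end{align*}
where the second equality uses $\cos^2n\varphi=(1+\cos2n\varphi)/2$ and the choice of $\lambda$. Since $c_1<0$ and $w\to1$ uniformly, we can fix $\beta$ so that \eqref{eq:kernels} holds with $r=q$ and $0<a<\tilde a=\kappa^{1/q}$.

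Now replace $U$ by $\sqrt R\,U$, where $R(\tilde a-a)>2$. Then $1+Ra<R\tilde a-1$, which is \eqref{eq:gap} for the rescaled constants with $r=q$ and $\eta=1$. Lemmas \ref{lem:design} and \ref{lem:moments} complete the proof. \qed

\section{Proof of Theorem \ref{thm:diverge}}

Let $p=2d$ be large and put $R=1+p^{1/\alpha}$. In Example \ref{ex:layout}, let $\xi=R$ with probability $1/p$, and $\xi=1$ otherwise. With $O$ as in Lemma \ref{lem:kashin}, choose the constraint so that
\[
\mathrm{Ker}(B)=\{(z,Oz):z\in\R^d\},\qquad P=\frac12\begin{pmatrix}I_d&O^\top\\O&I_d\end{pmatrix}.
\]
The proof has three steps.

\medskip
\noindent Step 1: We bound the tail index of SGD. By \eqref{eq:layout}, $k_I(q,1)=1-p^{-1}+p^{q/\alpha-2}<1$ for $1\leq q<\alpha$. For such $q$, the right side of \eqref{eq:layout} is convex in $\gamma$ and equals one at $\gamma=0$. So $k_I(q,\gamma)<1$ for all $\gamma\in(0,1]$, and hence $\alpha_I(\gamma)\geq\alpha$.

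\medskip
\noindent Step 2: We show that the logarithm of the norm has a positive drift under $M_P$. Let $x=Px$ be a unit vector. By Lemma \ref{lem:kashin}, $\sum_i|x_i|\geq c_0\sqrt p$ for an absolute constant $c_0>0$. If $\mathcal I=\{i:|x_i|\geq c_0/(2\sqrt p)\}$, then the Cauchy--Schwarz inequality gives $c_0\sqrt p\leq c_0\sqrt p/2+|\mathcal I|^{1/2}$. Thus $|\mathcal I|\geq c_0^2p/4$.

Since $\|Pe_i\|^2=1/2$, we have $x_i^2\leq1/2$. Moreover, when $X=\sqrt\xi\,e_i$,
\[
\|M_Px\|^2=\|x-\gamma\xi x_iPe_i\|^2=1+\big(\gamma^2\xi^2/2-2\gamma\xi\big)x_i^2.
\]
Let $\gamma\in[\eta,1]$. If $\xi=1$, this quantity is at least $1-3x_i^2/2\geq1/4$. Its logarithm is then at least $-3x_i^2$, because $\log(1-y)\geq-2y$ on $[0,3/4]$. If $\xi=R$ and $\eta R\geq8$, the quantity is at least $1+\eta^2R^2x_i^2/4$. Averaging over $i$ and $\xi$, we find that
\[
\E\log\|M_Px\|^2\geq\frac1p\Big\{-3+\frac{c_0^2}{4}\log\Big(1+\frac{c_0^2\eta^2R^2}{16p}\Big)\Big\}.
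\]
Since $\alpha<2$, we have $R^2/p\to\infty$. Fix $p$ so large that $\eta R\geq8$ and the right side is positive, and denote its value by $2\lambda$. This choice does not depend on $x$ or on $\gamma\in[\eta,1]$.

\medskip
\noindent Step 3: Let $v_1=PX_1\neq0$ and $v_t=M_{t,P}v_{t-1}$. By Step 2, the increments of $\log\|v_t\|$ are bounded and have conditional means at least $\lambda$. The strong law for martingales gives $\liminf_tt^{-1}\log\|v_t\|\geq\lambda$ almost surely.

Condition on all covariates and on $\epsilon_2,\epsilon_3,\ldots$. By \eqref{eq:expansion}, $\Delta_t$ is then $\gamma\epsilon_1v_t$ plus a fixed vector. So the event $\|\Delta_t\|\leq t^{-2}\|v_t\|$ confines $\epsilon_1$ to an interval of length at most $2/(\gamma t^2)$, and it has probability $O(t^{-2})$. By the Borel--Cantelli lemma, $\liminf_tt^{-1}\log\|\Delta_t\|\geq\lambda$ almost surely. The statement about $\overline\theta_{T,P}$ follows from \eqref{eq:difference}. \qed

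\section{Proof of Theorem \ref{thm:drop}}

Call a pair $(r,q)$ \emph{separated} if, for every $K>0$, there are a finitely supported random vector $U$ and an orthogonal projection matrix $P$ for which \eqref{eq:kernels} holds with $w\equiv1$ and $\tilde a/a\geq K$. For a separated pair, we may rescale $U$ so that $a=1$ and $\tilde a$ is as large as we wish. Then \eqref{eq:gap} holds, and the theorem follows from Lemmas \ref{lem:design} and \ref{lem:moments}.

By \eqref{eq:r0}, it therefore suffices to prove the next two lemmas. In both of them $P=(I+J)/2$ for a symmetric orthogonal matrix $J$, and $\F$ is the field with a prime number $n$ of elements.

\begin{lemma}\label{lem:squares}
Let $m\geq1$ be an integer and $2m<r\leq q<2m+2$. If $q\leq2m+1$, or if $r>2mq/(4m+2-q)$, then $(r,q)$ is separated.
\end{lemma}

\begin{proof}
Take a prime $n\equiv1\pmod4$ with $n>2m$. Let $\chi$ be the quadratic character of $\F$, with $\chi(0)=0$. The Paley matrix $H=(\chi(y-z))_{y,z\in\F}$ is symmetric and satisfies $H\mathbf 1=0$ and $H^2=nI-\mathbf 1\mathbf 1^\top$ \cite{Paley}. Hence $J_0=n^{-1/2}H+n^{-1}\mathbf 1\mathbf 1^\top$ is symmetric and orthogonal. On $\R^\F\otimes\R^\F$, put
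\[
J=I\otimes J_0,\qquad U=\sum_{x\in\F}e_x\otimes e_{g(x)},
\]
where $g$ is a uniformly random polynomial over $\F$ of degree at most $2m$. Given $U$, the difference $h=g-g'$ of $g$ and its independent copy is uniform over the $n^{2m+1}$ such polynomials. We have
\[
U^\top U'=\#\{x:h(x)=0\},\qquad U^\top JU'=1+n^{-1/2}\sum_{x\in\F}\chi(h(x)).
\]
A nonzero $h$ has at most $2m$ roots. Thus
\[
\E\big[|U^\top U'|^q\,\big|\,U\big]\leq(2m)^q+n^{q-2m-1}.
\]
On the other hand, exactly $(n^{m+1}-1)/2$ of the polynomials $h$ are squares of nonzero polynomials of degree at most $m$. For each of them, $\sum_x\chi(h(x))\geq n-m\geq n/2$. Since $U^\top U'\geq0$, it follows that $U^\top PU'\geq\sqrt n/4$ with conditional probability at least $n^{-m}/4$. So \eqref{eq:kernels} holds with
\[
a=Cn^{\max\{0,\,1-(2m+1)/q\}},\qquad\tilde a=c\,n^{1/2-m/r},
\]
where $C$ and $c$ are positive and do not depend on $n$. Under either hypothesis of the lemma, the second exponent exceeds the first. Letting $n\to\infty$ finishes the proof.
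\end{proof}

\begin{lemma}\label{lem:graphs}
If $m\in\{1,2\}$ and $2m<r\leq q<2m+2$, then $(r,q)$ is separated.
\end{lemma}

\begin{proof}
Put $u=r/2$ and $s=q/2$, so that $m<u\leq s<m+1$. We first obtain a gain by a constant factor and then amplify it.

\medskip
\noindent Step 1: Let $g$ be a uniformly random polynomial over $\F$ of degree at most $m$, and let $A_g\subset\F^2$ be its graph. Consider the involution $\iota(x,y)=(x,x^{m+1}-y)$ of $\F^2$, and put
\[
N=|A_g\cap A_{g'}|,\qquad\tilde N=|A_g\cap\iota(A_{g'})|.
\]
Given $g$, the variable $N$ counts the roots of a uniform polynomial of degree at most $m$, and $\tilde N$ counts the roots of a uniform monic polynomial of degree $m+1$. Neither conditional law depends on $g$, and $\E N=1$.

Let $n\to\infty$. A random linear polynomial has one root with probability tending to one. A random quadratic has two roots or none, each with limiting probability $1/2$. A random cubic has three roots, one root or none, with limiting probabilities $1/6$, $1/2$ and $1/3$. The zero polynomial contributes $n^{s-m-1}\to0$ to $\E N^s$. Consequently,
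\[
\E N^s\to m^{s-1},\qquad
\E\tilde N^u\to\begin{cases}2^{u-1},&m=1,\\(1+3^{u-1})/2,&m=2.\end{cases}
\]
In both cases the second limit exceeds $m^{u-1}$. For $m=2$ this follows from the strict convexity of $x\mapsto x^{u-1}$, as $u>2$. We can therefore fix $n$ such that
\[
\tilde\beta:=(m\,\E\tilde N^u)^{1/u}>\beta:=\max\big\{m,\ (m\,\E N^s)^{1/s}\big\}.
\]

\noindent Step 2: For an integer $\ell\geq1$, let $\Omega=\{1,\ldots,m^\ell\}\times(\F^2)^\ell$. Take independent copies $g_{ij}$ of $g$, for $i\leq m^\ell$ and $j\leq\ell$, and set
\[
A=\bigcup_{i=1}^{m^\ell}\{i\}\times A_{g_{i1}}\times\cdots\times A_{g_{i\ell}}.
\]
Let $U\in\R^\Omega$ have independent uniform signs as its entries on $A$, and zeros elsewhere. Let $J$ be the permutation matrix that applies $\iota$ to each of the $\ell$ factors $\F^2$. It is symmetric and orthogonal.

Given $U$ and the support of $U'$, the products $U^\top U'$ and $U^\top JU'$ are sums of
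\[
Z=\sum_{i=1}^{m^\ell}\prod_{j=1}^\ell N_{ij}\qquad\text{and}\qquad\tilde Z=\sum_{i=1}^{m^\ell}\prod_{j=1}^\ell\tilde N_{ij}
\]
independent uniform signs, respectively. Given $U$, the $N_{ij}$ are independent copies of $N$, and the $\tilde N_{ij}$ are independent copies of $\tilde N$. By Lemma \ref{lem:classical},
\begin{align*}
\E\big[|U^\top U'|^q\,\big|\,U\big]&\leq C_s\E Z^s\leq C_s^2\big\{m^{\ell s}+(m\,\E N^s)^\ell\big\}\leq2C_s^2\beta^{\ell s},\\
\E\big[|U^\top JU'|^r\,\big|\,U\big]&\geq\E\tilde Z^u\geq(m\,\E\tilde N^u)^\ell=\tilde\beta^{\ell u},
\end{align*}
where the last inequality uses $(\sum_iz_i)^u\geq\sum_iz_i^u$ for nonnegative $z_i$. Since $r\leq q$, Minkowski's inequality shows that \eqref{eq:kernels} holds for all large $\ell$ with
\[
a=(2C_s^2)^{1/q}\beta^{\ell/2},\qquad\tilde a=(\tilde\beta^{\ell/2}-a)/2.
\]
As $\tilde\beta>\beta$, the ratio $\tilde a/a$ tends to infinity with $\ell$.
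\end{proof}

\section{Proof of Corollary \ref{cor:main}}\label{app:cor}

Theorem \ref{thm:positive} and Lemma \ref{lem:moments} show that (i) implies (ii), and (ii) implies (iii) with $\eta=1$. Suppose that $q$ is not even, and let $\eta\in(0,1]$. If $q<2$, apply Theorem \ref{thm:diverge} with $\max(q,1)<\alpha<2$. In that model $\alpha_I(1)>q$, while $\alpha_P(\eta)=0$ by Fatou's lemma. If $q>2$, Theorem \ref{thm:drop} with $r=q$ gives a model with $\alpha_P(\eta)<q<\alpha_I(1)$. In either case (iii) fails.

For the bounds, let $m=\lfloor q/2\rfloor$. If $m\geq1$ and $\alpha_I(\gamma)>q\geq2m$, then $\alpha_P(\gamma)>2m$ by Theorem \ref{thm:positive}. Hence $\underline\alpha(q)\geq2m$, which also holds trivially for $m=0$. For non-even $q$, Theorems \ref{thm:diverge} and \ref{thm:drop} give $\underline\alpha(q)\leq r_0(q)$. For $q=2m$, the monotonicity of $\underline\alpha$ gives $\underline\alpha(2m)\leq\underline\alpha(2m+1)\leq2m$. \qed

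\end{document}
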